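# An information inequality for the Gittins index

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal rewards with a normal prior, the Gittins index is known to be smaller than the index of a Wiener process. We ask how large the index can be when only the Fisher information of the rewards is specified. From the Wiener–Hopf factorization we derive a Hellinger inequality for stopping times. It yields an upper bound, with best possible constant, on the Gittins index for every prior and every family of reward distributions. For two-point priors, no family has a larger index than the Wiener process with the same information. For a normal prior the same is true up to a factor of at most 5/4, and this factor tends to 1 at both ends of the parameter range. For arbitrary priors no finite factor suffices.

## 1. Introduction

In a Bayesian multi-armed bandit with independent arms and discount factor $0<\beta<1$, it is optimal always to play an arm of largest Gittins index [11]. Consider an arm whose rewards $X_1,X_2,\ldots$ are iid with distribution $P_\theta$ and mean $\mu(\theta)$ given $\theta$. Let $\pi$ be the prior, and assume that $u=\int\mu\,d\pi$ is finite. By Wald's identity the index can be written as

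$$\lambda=\sup_{\xi\ge1}\frac{\int\mu\,G_\xi\,d\pi}{\int G_\xi\,d\pi},\qquad G_\xi(\theta)=1-E_\theta\beta^\xi, \tag{1}$$

where $\xi$ ranges over stopping times, which may be infinite.

The best understood case is $P_\theta=N(\theta,1)$, $\pi=N(u,v)$. Sharpening a result of Gittins [10], Yao [17, Theorem 2] proved that

$$\lambda<u+\sqrt c\,b(v/c),\qquad c=\log\beta^{-1}. \tag{2}$$

The right-hand side is the index of a Wiener process with drift $\theta$ and discount rate $c$, and $b$ is the stopping boundary introduced by Bather [1]. Write $B(s)=b(s)/\sqrt s$. Bather showed that $B$ is nondecreasing, that $B(s)\le\sqrt{s/2}$, and that $B(s)\sim\sqrt{s/2}$ as $s\to0$. Chang and Lai [6] showed that

$$B(s)^2=2\log s-\log\log s-\log16\pi+o(1)\qquad(s\to\infty). \tag{3}$$

The proof of (2) embeds the rewards in the Wiener process and therefore needs normality. In this paper we ask whether the bound needs it too, or whether, as in the Cramér–Rao inequality, it is enough that the Fisher information be at most 1.

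Section 2 proves an inequality between $G_\xi(\theta)$ and $G_\xi(\theta')$ that involves only the Hellinger distance of a single observation. Section 3 turns it into a bound on $\lambda$ for an arbitrary prior and family. It also shows that the analogue of (2) holds for all families when the prior has two atoms, and can fail by an unbounded factor for other priors. Section 4 treats the normal prior. There (2) holds for all families once $b(s)$ is multiplied by a factor $\varrho(s)\le5/4$. The factor is so close to 1 for small and large $s$ that four terms of the expansion of $b$ at 0, and all of (3), become distribution-free upper bounds. We do not determine whether the factor can be dropped altogether.

The earlier distribution-free bounds known to us, such as that of Brezzi and Lai [4], amount to letting the first observation reveal $\theta$, and so ignore the noise; see also Russo [15]. The diffusion approximations for nonnormal rewards in [5, 6] take the noise into account but are asymptotic. Two-point priors have been solved explicitly for Wiener and certain Lévy rewards [3, 7]. Kaspi and Mandelbaum [13] applied the Wiener–Hopf factorization to the indices of arms driven by Lévy processes of known law.

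## 2. A Hellinger inequality for stopping times

In this section the observations are iid from $P_0$ or from $P_1$. We write $G_i=1-E_i\beta^\xi$ and $H^2(P_0,P_1)=1-\int\sqrt{dP_0\,dP_1}$. Define

$$c_\beta=\frac{1-\beta}{\beta(1-\sqrt{1-\beta})},\qquad D_\beta(h)=\frac{\beta h}{1-\beta}\Big(4-4\sqrt{1-\beta+\beta h}+\beta h\Big),\quad 0\le h\le1 .$$

Note that $c_\beta>(1-\beta)/\beta>\log\beta^{-1}$, and that $c_\beta\sim\log\beta^{-1}$ as $\beta\to1$.

The first lemma uses a standard device, the representation of a stopping threshold by a running extremum (cf. [8, 16]).

**Lemma 1.** *Suppose that $P_0$ and $P_1$ are equivalent, and let $L_n$ be the likelihood ratio of $P_1$ to $P_0$ after $n$ observations. Then $G_1/G_0$ is maximized by $\tau_-=\inf\{n\ge1:L_n\le1\}$.*

*Proof.* Let $N$ be independent of the observations with $P(N\ge n)=\beta^n$, and put $m=E_0\min_{0\le n\le N}L_n>0$. Since $L_0=1$, the strong Markov property and the lack of memory of $N$ give

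$$1-m\ \ge\ E_0\Big[1-\min_{\xi\le n\le N}L_n;\ \xi\le N\Big]=E_0\big[\beta^\xi(1-mL_\xi)\big]=(1-G_0)-m(1-G_1).$$

Thus $G_1/G_0\le1/m$. For $\xi=\tau_-$ the inequality in the display is an equality. □

**Theorem 1.** *Let $h=H^2(P_0,P_1)$. For every stopping time $\xi\ge1$,*

$$\frac{(G_1-G_0)^2}{G_0G_1}\ \le\ D_\beta(h)\ \le\ \min\Big\{\frac{4h}{c_\beta},\ \frac{\beta^2}{1-\beta}\Big\}. \tag{4}$$

*Proof.* Both $h$ and $G_i=(1-\beta)\sum_{n\ge0}\beta^nP_i(\xi>n)$ are continuous in total variation, so we may assume that $P_0$ and $P_1$ are equivalent. By symmetry we may assume $G_1\ge G_0$. By Lemma 1 it then suffices to treat $\xi=\tau_-$.

Let $\tau_+=\inf\{n\ge1:L_n>1\}$, and put $f_\pm(z)=1-E_0[\beta^{\tau_\pm}L_{\tau_\pm}^z]$ for $0\le z\le1$. These functions are concave, and $f_-(i)=G_i$ for $i=0,1$. The ladder epochs of any random walk satisfy $(1-Ep^{\tau_+})(1-Ep^{\tau_-})=1-p$ for $0<p<1$ [9, XVIII.3]. Apply this to $\log L_n$, with the distribution of an observation tilted by $L_1^z$ and with $p=\beta E_0L_1^z$. We obtain

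$$f_+(z)f_-(z)=1-\beta E_0L_1^z. \tag{5}$$

Put $q=\sqrt{1-\beta}$ and

$$g_\pm=\sqrt{f_\pm(0)f_\pm(1)},\qquad w_\pm=\frac{f_\pm(1/2)}{g_\pm},\qquad C=\frac{f_\pm(0)+f_\pm(1)}{2g_\pm}.$$

By (5) at $z=0$ and $z=1$, we have $g_+g_-=q^2$, and $C$ is the same for both signs. By (5) at $z=1/2$,

$$w_+w_-=w^2,\qquad\text{where } w=\sqrt{1+\beta h/q^2}.$$

Concavity gives $w_\pm\ge C\ge1$. The left-hand side of (4) equals $4(C^2-1)$.

The Cauchy–Schwarz inequality gives $(1-f_\pm(1/2))^2\le(1-f_\pm(0))(1-f_\pm(1))$, which rearranges to

$$C-1\le(w_\pm-1)(1-p_\pm),\qquad p_\pm=\tfrac12g_\pm(w_\pm+1)\in[0,1].$$

Multiply these two inequalities. By the inequality of arithmetic and geometric means,

$$(w_+-1)(w_--1)\le(w-1)^2,\qquad(1-p_+)(1-p_-)\le(1-\sqrt{p_+p_-})^2,\qquad\sqrt{p_+p_-}\ge\tfrac12q(w+1).$$

Hence $C\le w-q(w^2-1)/2$, and

$$4(C^2-1)\le(w^2-1)\{4-4qw+q^2(w^2-1)\}=D_\beta(h).$$

The function $w-q(w^2-1)/2$ increases on $[1,1/q]$, so $D_\beta(h)\le D_\beta(1)=\beta^2/(1-\beta)$. The expression in braces decreases on the same interval, so it is at most $4(1-q)$. This gives $D_\beta(h)\le4h/c_\beta$. □

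**Remark 1.** As $\beta\to0$, (4) reduces to Le Cam's inequality $|P_1(A)-P_0(A)|^2\le h(2-h)$. As $\beta\to1$, it gives $P_1(\xi=\infty)\le h(2-\sqrt h)^2E_0\xi$, a lower bound on the expected sample size of an open-ended test.

## 3. Upper bounds on the Gittins index for a general prior

### 3.1. The information inequality

**Theorem 2.** *Let $\theta$ and $\theta'$ be independent with distribution $\pi$. For any family $\{P_\theta\}$,*

$$(\lambda-u)^2\le E\Big[(\mu(\theta)-\lambda)^+\,(\lambda-\mu(\theta'))^+\,D_\beta\big(H^2(P_\theta,P_{\theta'})\big)\Big]. \tag{6}$$

*In particular, (6) holds with $4H^2/c_\beta$ in place of $D_\beta(H^2)$.*

*Proof.* We may assume $\lambda>u$. Take $G=G_\xi$ whose ratio $\ell$ in (1) exceeds $u$, and let $d\nu_\pm=(\mu-\ell)^\pm d\pi$. The mass of $\nu_-$ exceeds that of $\nu_+$ by $\ell-u$. The integrals $\int G\,d\nu_+$ and $\int G\,d\nu_-$ have a common value $M>0$. By Theorem 1 and the Cauchy–Schwarz inequality,

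$$M(\ell-u)=\iint\{G(\theta)-G(\theta')\}\,d\nu_+(\theta)\,d\nu_-(\theta')\le M\Big(\iint D_\beta(H^2)\,d\nu_+\,d\nu_-\Big)^{1/2}.$$

Cancel $M$ and let $\ell\to\lambda$. □

**Remark 2.** If $D_\beta$ is replaced by its maximum $\beta^2/(1-\beta)$, then (6) is equivalent to $(1-\beta)(\lambda-u)\le\beta E(\mu(\theta)-\lambda)^+$. This is the perfect information bound (cf. [4, 15]), which Theorem 2 therefore refines.

For a conjugate prior of weight $n$, the difference $\lambda-u$ is known to decrease in $n$ [12, 18]. An integration by parts, as in the van Trees inequality, gives a rate.

**Corollary 1.** *Consider a regular exponential family $e^{\eta x-\psi(\eta)}$ whose variance function $V$ has a concave square root, such as the normal, Bernoulli, Poisson or gamma family. Let the prior density of $\eta$ be proportional to $e^{n(u\eta-\psi(\eta))}$, where $n>0$ and $u$ is in the range of $\psi'$. Then*

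$$\lambda-u\le\frac1n\sqrt{\frac{V(\lambda)}{2c_\beta}} .$$

*Proof.* Since $H^2(P_\eta,P_{\eta+\delta})\sim\psi''(\eta)\delta^2/8$ locally uniformly, (4) shows that $G=G_\xi$ is locally Lipschitz with $|G'|\le G\sqrt{V(\mu)/(2c_\beta)}$. As $G$ is bounded and the prior density vanishes at the ends of the parameter interval,

$$n\int(\mu-u)G\,d\pi=\int G'\,d\pi\le(2c_\beta)^{-1/2}\int\sqrt{V(\mu)}\,G\,d\pi .$$

Divide by $\int G\,d\pi$, apply Jensen's inequality, and let the ratio in (1) tend to $\lambda$. □

### 3.2. Comparison with a Wiener process

From now on we assume that

$$\mu(\theta)=\theta,\qquad H^2(P_\theta,P_{\theta'})\le(\theta-\theta')^2/8. \tag{7}$$

The second condition holds if the square root of the density is absolutely continuous in $\theta$ and the Fisher information is at most 1. Any other bound on the information reduces to this one by rescaling the rewards. By Theorem 1, for $0<c\le c_\beta$ every $G=G_\xi$ satisfies

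$$\{G(\theta)-G(\theta')\}^2\le\frac{(\theta-\theta')^2}{2c}\,G(\theta)G(\theta'). \tag{8}$$

Let $W$ be a Wiener process with drift $\theta$ and unit variance. Its index $\lambda^*(\pi,c)$ is given by (1) with $G^*_\tau(\theta)=1-E_\theta e^{-c\tau}$, $\tau>0$, in place of $G_\xi$. For $\tau=\inf\{t:W(t)\le\ell t-\epsilon\}$ we have $G_\tau^*(\theta)=1-e^{-\epsilon\gamma(\theta-\ell)}$, where $\gamma(x)=x+\sqrt{x^2+2c}$. If $\pi$ has finite variance, letting $\epsilon\to0$ gives

$$\lambda^*(\pi,c)\ge\int\theta\,\gamma(\theta-\ell)\,d\pi\Big/\int\gamma(\theta-\ell)\,d\pi\qquad\text{for every }\ell. \tag{9}$$

**Corollary 2.** *If (7) holds and $\pi$ is supported on two points, then $\lambda\le\lambda^*(\pi,c)$ for every $0<c\le c_\beta$.*

*Proof.* Let the points be $\theta_0<\theta_1$. The ratio in (1) increases with $G(\theta_1)/G(\theta_0)$. If $\ell$ is the midpoint, the increasing function $\gamma(\cdot-\ell)$ gives equality in (8) at $\theta_0,\theta_1$. Now use (9). □

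**Remark 3.** The constant 4 in Theorems 1 and 2 cannot be lowered. To see this, put $\delta=\log\beta^{-1}$ and $X_n=\delta^{-1/2}\{W(n\delta)-W((n-1)\delta)\}$, so that the rewards are $N(\sqrt\delta\,\theta,1)$. For $\xi=\lceil\tau/\delta\rceil$, the value $G_\xi(\sqrt\delta\,\theta)$ is within $\delta$ of $G^*_\tau(\theta)$ with discount rate 1. Since $c_\beta\sim\delta$, the case of equality in Corollary 2 is approached as $\beta\to1$. For two-point priors nothing further is lost in the proof of Theorem 2. The same limit, with Brownian scaling, shows that every $G^*_\tau$ satisfies (8).

Corollary 2 does not extend to all priors.

**Proposition 1.** *There are a family satisfying (7) and priors $\pi_\beta$ on $[0,1]$ such that, with $c=\log\beta^{-1}$,*

$$\frac{\lambda-u}{\lambda^*(\pi_\beta,c)-u}\to\infty\qquad(\beta\to1).$$

*Proof.* For $0\le\theta\le1$ let $P_\theta\{0\}=\theta^2/16$ and $P_\theta\{\pm4\}=\frac12(1\pm\theta/4-\theta^2/16)$. The mean is $\theta$ and the Fisher information is less than 1. Let $\pi_\beta$ have density $c^{3/2}\theta^{-4}$ on $[\sqrt c,1]$, and put the remaining mass, which is at least $2/3$, at 0.

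Take $\xi=\infty$ if $X_1=0$ and $\xi=1$ otherwise. Then $G_\xi=1-\beta+\beta\theta^2/16$ and $\int G_\xi\,d\pi_\beta\le2c$, so that

$$\lambda\ge\frac\beta{64}\sqrt c\,\log c^{-1}.$$

For the Wiener process, let $T$ be an independent exponential time with rate $c$, and let $S=\max_{t\le\tau\wedge T}W(t)$. Then $G^*_\tau(\theta)=P_\theta(\tau>T)=cE_\theta(\tau\wedge T)$. Until $W$ reaches $1/\theta$, the likelihood ratio of drift $\theta$ to drift 0 is at most $e$. Therefore

$$G^*_\tau(\theta)\le e\,G_\tau^*(0)+e\,P_0(S\ge1/\theta).$$

By Doob's inequality,

$$\int_0^\infty\theta^{-3}P_0(S\ge1/\theta)\,d\theta=\tfrac12E_0S^2\le2G_\tau^*(0)/c.$$

Hence $\int\theta G^*_\tau\,d\pi_\beta\le\frac52e\sqrt c\,G^*_\tau(0)$, while $\int G^*_\tau\,d\pi_\beta\ge\frac23G^*_\tau(0)$. It follows that $0<u<\lambda^*\le11\sqrt c$, which proves the claim. □

## 4. The Gittins index for a normal prior and general rewards

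Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. For $x\ge0$ define

$$J(x)=4\phi(x)^2+2(1-x^2)\Phi(x)\bar\Phi(x)+3x\phi(x)\{2\Phi(x)-1\}.$$

**Theorem 3.** *Suppose that (7) holds and that $\pi=N(u,v)$.*

*(i) The standardized index $x=(\lambda-u)/\sqrt v$ satisfies*

$$x^2\le\frac v{2c_\beta}\min\{1,J(x)\}. \tag{10}$$

*(ii) There is a function $\varrho$, the same for all families, such that*

$$\lambda\le u+\varrho(v/c)\sqrt c\,b(v/c)$$

*for all $0<c\le c_\beta$, and in particular for $c=\log\beta^{-1}$. It satisfies $1\le\varrho\le5/4$ and*

$$\varrho(s)=1+O(s^{7/2})\quad(s\to0),\qquad\varrho(s)=1+o(1/\log s)\quad(s\to\infty).$$

By Remark 3, normal rewards with $\beta\to1$ and $v/c=s$ fixed show that no factor below 1 is possible at any $s$.

Throughout the proof, $s=v/c$, $r=s/2$, and $Z,Z'$ are independent standard normal variables. Let $\mathcal G_s$ be the class of positive functions on $\mathbb R$ such that

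$$\{G(z)-G(z')\}^2\le r(z-z')^2G(z)G(z')\quad\text{for all }z,z'.$$

Equivalently, $|\log G(z)-\log G(z')|\le2\operatorname{arsinh}(\sqrt r\,|z-z'|/2)$. Put

$$U(s)=\sup_{G\in\mathcal G_s}\frac{E[ZG(Z)]}{EG(Z)},\qquad\varrho(s)=\frac{U(s)}{B(s)}.$$

By (8), $\lambda\le u+\sqrt v\,U(s)$, which is the inequality in (ii). By the last sentence of Remark 3, $B\le U$. It remains to estimate $U$ and $B$.

### 4.1. Explicit bounds

**Lemma 2.** *The function $J$ is decreasing, and $U^2\le r\min\{1,J(U)\}$.*

*Proof.* Differentiation gives

$$J'=-2x\phi^2-4x\Phi\bar\Phi+(1-x^2)\phi\,(2\Phi-1).$$

This is negative for $x\ge1$. For $0<x<1$ the last term is at most $2x\phi^2$, because $2\Phi(x)-1\le2x\phi(0)$ and $(1-x^2)\phi(0)\le\phi(x)$.

Let $G\in\mathcal G_s$ have ratio $x=E[ZG(Z)]/EG(Z)>0$. Since $E[ZG(Z)]=EG'(Z)$ and $|G'|\le\sqrt r\,G$, we have $x^2\le r$. The argument of Theorem 2 gives

$$x^2\le r\,E[(Z-x)^+(x-Z')^+(Z-Z')^2].$$

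With $m_k(x)=E[\{(Z-x)^+\}^k]$, this expectation equals

$$m_3(x)m_1(-x)+2m_2(x)m_2(-x)+m_1(x)m_3(-x).$$

Substituting

$$m_1=\phi-x\bar\Phi,\qquad m_2=(1+x^2)\bar\Phi-x\phi,\qquad m_3=(x^2+2)\phi-(x^3+3x)\bar\Phi$$

shows that it is $J(x)$. □

Taking $c=c_\beta$ proves (i). For a bound in the other direction, put

$$K(x)=4m_2(x)\Big\{m_2(x)+\frac{x^2}{2\Phi(x)-1}\Big\}.$$

**Lemma 3.** *We have $B(s)^2\ge rK(x)$ for every $x\ge B(s)$.*

*Proof.* Fix $x>0$ and let $Y=Z-x$. By (9), $B\ge x$ whenever $E[Y(Y+\sqrt{Y^2+1/r})]\ge0$. This expectation equals

$$2m_2(x)-\int_0^\infty k(y)\{\phi(y-x)-\phi(y+x)\}\,dy,\qquad k(y)=y\big(\sqrt{y^2+1/r}-y\big).$$

The function $k$ is concave. The weight in braces is positive, with mass $d=2\Phi(x)-1$ and first moment $x$. By Jensen's inequality the integral is at most $d\,k(x/d)$. The condition $d\,k(x/d)\le2m_2(x)$ is equivalent to $x^2\le rK(x)$. Thus $x^2\le rK(x)$ implies $B\ge x$, and by continuity $B^2\ge rK(B)$.

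Next, $B(s)^2/s$ is nonincreasing, by a comparison of the kind used in [1]. Indeed, rescaling the stopping problem that defines $b$ (see [17, Section 3.1]) shows that $b(s)/s$ is the least $z$ such that

$$E\big[e^{-R/(1-sR)}(z+W_0(R))^+;\ R<1/s\big]\le z$$

for all stopping times $R$ of a standard Brownian motion $W_0$. The left-hand side is nonincreasing in $s$.

Since $B$ is also nondecreasing, it is continuous, and by (3) it is unbounded. Given $x\ge B(s)$, choose $s'\ge s$ with $B(s')=x$. Then $2B(s)^2/s\ge2x^2/s'\ge K(x)$. □

### 4.2. The factor 5/4

Write $y=B(s)$ and suppose that $U>5y/4$. Lemmas 2 and 3 then give

$$\tfrac{25}{16}K(x)<\min\{1,J(5y/4)\}\qquad\text{for all }x\ge y. \tag{11}$$

If $y\le1.6$, then $y$ lies in an interval $[x_{i-1},x_i]$ of Table 1, where $x_0=0$. Since $J$ is decreasing, the table contradicts (11) at $x=x_i$.

**Table 1.** *Values of $\frac{25}{16}K$ (rounded down) and of $J$ (rounded up)*

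| $x_i$ | 0.64 | 0.80 | 0.96 | 1.12 | 1.28 | 1.44 | 1.60 |
|---|---|---|---|---|---|---|---|
| $\frac{25}{16}K(x_i)\ge$ | 1.01 | 0.88 | 0.75 | 0.63 | 0.51 | 0.40 | 0.31 |
| $\min\{1,J(\frac54x_{i-1})\}\le$ | 1 | 0.86 | 0.73 | 0.60 | 0.48 | 0.37 | 0.27 |

For $y>1.6$ we use two lower bounds from Laplace's continued fraction for the normal tail:

$$\frac{\bar\Phi(x)}{\phi(x)}\ge\frac x{x^2+1},\qquad\frac{\bar\Phi(x)}{\phi(x)}\ge\frac{x^3+5x}{x^4+6x^2+3}.$$

The first, together with $2\Phi-1\le\Phi$, gives $J(x)\le4\phi^2+\frac95x\phi\le2x\phi(x)$ for $x\ge2$. The second gives

$$K(y)\ge4y^2m_2(y)\ge\frac{8y^3\phi(y)}{y^4+6y^2+3}.$$

So (11) at $x=y$ implies

$$5e^{9y^2/32}<y^2+6+3y^{-2}.$$

At $y=1.6$ the left side exceeds 10.2 and the right side is below 9.8. Beyond that point the left side increases faster as a function of $y^2$. This contradiction proves that $\varrho\le5/4$.

### 4.3. Large and small $s$

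Since $\bar\Phi(x)\sim\phi(x)/x$, we have $J(x)\sim x\phi(x)$ as $x\to\infty$. Hence, as $s\to\infty$, Lemma 2 gives

$$U^2+\log U^2\le2\log s-\log8\pi+o(1).$$

Because $U^2\ge B^2\sim2\log s$, it follows that

$$U^2\le2\log s-\log\log s-\log16\pi+o(1).$$

By (3), $U^2-B^2\to0$, so $\varrho(s)=1+o(1/\log s)$.

For small $s$ we need a consequence of the logarithmic Sobolev and transportation inequalities [2, 14]. Let $p_+$ and $p_-$ be smooth positive probability densities on an open interval, with $(-\log p_+)''\ge1/r$. Then there are random variables $X_\pm$ with densities $p_\pm$ such that

$$E(X_+-X_-)^2\le r^2\int\big\{(\log(p_-/p_+))'\big\}^2p_- . \tag{12}$$

Let $Y=\sqrt r\,Z$ and $A=\operatorname{arsinh}$. Put $\chi(y)=A(y)-ay$, where $a\in(0,1)$ is chosen so that $E[Ye^{\chi(Y)}]=0$. This is possible because the expectation is positive at $a=0$ and negative at $a=1$. Translating the normal density gives $E[(Y-ar)e^{A(Y-ar)}]=0$. Since $e^{A(y)}=y+\sqrt{y^2+1}$, (9) yields

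$$\sqrt r\,B\ge ar. \tag{13}$$

Integration by parts gives $a=E[A'(Y)e^{\chi(Y)}]/Ee^{\chi(Y)}$. As $|\chi(y)|\le|y|$, it follows that $a=1-O(r)$ and $|\chi'(y)|\le y^2/2+O(r)$.

Define probability densities on $(0,\infty)$ by

$$p_\pm(y)=M^{-1}\,y\,e^{\pm\chi(y)}\,r^{-1/2}\phi(y/\sqrt r).$$

By the choice of $a$, the normalizing constant $M$ is the same for both signs, and it is of exact order $\sqrt r$. Since $\chi$ is concave on $(0,\infty)$, (12) applies and gives

$$E(X_+-X_-)^2\le4r^2\int\chi'^2p_-=O(r^4).$$

Now take any $G\in\mathcal G_s$. Put $\tilde G(y)=G((y+ar)/\sqrt r)$, normalized so that $\tilde G(0)=1$, and let $F=\tilde Ge^{-A}$. Then $e^{-|y|}\le\tilde G(y)\le e^{|y|}$. Moreover, for $y,y'>0$,

$$\log F(y)-\log F(-y')\le2A\Big(\frac{y+y'}2\Big)-A(y)-A(y')\le(y-y')^2,$$

because $|A''|\le1$. Consequently

$$E[F(X_+)-F(-X_-)]\le E\big[e^{X_+}\min\{1,(X_+-X_-)^2\}\big]\le e\,E(X_+-X_-)^2+E[e^{X_+};X_+>1]=O(r^4).$$

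Translating the normal density again, and using $E[e^{-aY}\tilde G(Y)]\ge Ee^{-2|Y|}$, we find

$$\sqrt r\,\frac{E[ZG(Z)]}{EG(Z)}-ar=\frac{M\,E[F(X_+)-F(-X_-)]}{E[e^{-aY}\tilde G(Y)]}\le O(r^{9/2}),$$

uniformly in $G$. Thus $\sqrt r\,U\le ar+O(r^{9/2})$. Together with (13) this gives $\varrho(s)=1+O(s^{7/2})$, and Theorem 3 is proved. □

**Remark 4.** Since $\chi$ is odd and $\chi(y)=O(r|y|+|y|^3)$, the formula for $a$ gives $a=E(1+Y^2)^{-1/2}+O(r^4)$. Hence both $b(s)$ and $\varrho(s)b(s)$ have the expansion

$$\frac s{\sqrt2}\Big(1-\frac s4+\frac{9s^2}{32}-\frac{75s^3}{128}+O(s^{7/2})\Big).$$

**Remark 5.** Inequality (10) implies $\lambda\le u+v/\sqrt{2c_\beta}$. With $c=\log\beta^{-1}$,

$$(2c_\beta)^{-1/2}=(2c)^{-1/2}-8^{-1/2}+o(1)\qquad(\beta\to1).$$

The bound thus contains a distribution-free continuity correction of $8^{-1/2}\approx0.354$. This should be compared with Chernoff's constant 0.583, which is used heuristically for normal rewards in [17].

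Chernoff's constant is not valid for all families. Take the density $\frac12e^{-|x-\theta|}$, which has Fisher information 1, and stop at the first $n\ge1$ with $\sum_{i\le n}\operatorname{sign}(X_i-u)\le0$. With $m=E_\theta\operatorname{sign}(X_1-u)$, the first passage formula for simple random walk gives

$$2G_\xi=1-\beta+\beta m+\sqrt{1-\beta^2(1-m^2)}.$$

Since $dm/d\theta=1$ at $\theta=u$,

$$\liminf_{v\to0}\frac{\lambda-u}v\ge\frac{G_\xi'(u)}{G_\xi(u)}=\frac\beta{1-\beta+\sqrt{1-\beta^2}}.$$

The right-hand side is $(2c)^{-1/2}-\frac12+o(1)$. The squared ratio of $(2c_\beta)^{-1/2}$ to it is $(1+q\sqrt{2-q^2})/(1+q)\le9/8$, where $q=\sqrt{1-\beta}$. So for every $\beta$ the coefficient $(2c_\beta)^{-1/2}$ is within 7% of the best possible.

**Remark 6.** Even for normal rewards, (10) improves on the explicit bound $u+v/\sqrt{2c}$ that follows from (2) and Bather's inequality. Table 2 illustrates this. Its first two rows are taken from Table 1 of [17].

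**Table 2.** *Values of and upper bounds on $(1-\beta)^{1/2}(\lambda-u)/v$ for $v=0.1$*

| $\beta$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| Index for normal rewards | 0.211 | 0.415 | 0.353 |
| Bound $v/\sqrt{2c}$, normal rewards | 0.601 | 0.689 | 0.705 |
| Bound (10), all families | 0.27 | 0.55 | 0.45 |
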